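# Symmetry Leverage: How Much of a Group Must an Architecture Assume to Learn the Rest?

Claude

*Autonomous unpublished manuscript*

## Abstract

Tying the weights of a layer over a group $H$ divides its estimation error by $|H|$. When $H$ lies inside a larger symmetry group $G$ whose action is unknown, the tied layer can also be used to find the rest of $G$. We determine what this is worth for linear layers with generic weights and a free action of any finite group. The answer is read off the subgroup lattice:
$$\lambda=\min_{H\le K\le G}|K|\sqrt{s(K)},\qquad s(K)=\max_{g\in G\setminus K}|K\cap g^{-1}Kg|,\qquad s(G)=1 .$$
An algorithm that climbs the lattice divides the sample complexity of a dense layer by $\lambda$, up to a logarithm. It runs in polynomial time for abelian groups and groups of bounded rank, and in quasi-polynomial time for all groups. Conversely, estimators of degree $D$ gain at most $O(D^5\lambda)$. This holds for every group when the layer has at least $[G:H]$ channels, and for single-channel convolutions when $|H|\ge|G|^{1/2}$. In these regimes, a subgroup of order well below $|G|^{2/3}$ never gives a low-degree learner the full benefit of $G$. Any normal subgroup of order $|G|^{2/3}$ gives it to our algorithm, and so does any subgroup of order $|G|^{3/4}$. Both exponents are sharp.

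## 1 Introduction

A symmetry can enter a network in two ways: the designer builds it in, or training discovers it. Mohammad et al. (2026) ask how much group structure an architecture should assume. They index linear layers by the subgroups of a cyclic group and show that, under a generic symmetry defect, the leading-order risk is minimized by tying over everything or over nothing. In their analysis a subgroup $H$ is worth exactly the factor $|H|$ by which it reduces the parameter count. That accounting presumes that the action of the whole group is known. Often only part of it is known, and the remainder has to come from the data. The question then becomes how much of the symmetry must be built in for the rest to be learnable.

We answer this question in their regression model, extended to arbitrary finite groups. Without a limit on computation, nothing needs to be assumed. For efficient learners, an assumed subgroup has two uses. It averages away noise, and it arranges the weights into blocks that can be compared with one another to expose further symmetries.

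**Contributions.**

1. An invariant $\lambda(H,G)$ of the subgroup lattice, the *leverage* of $H$, and an algorithm whose error is that of a layer with about $d^2/\lambda$ parameters (Theorem 2).
2. A low-degree lower bound with the same $\lambda$, for every finite group and every subgroup in sufficiently wide layers (Theorem 3).
3. The resulting budget: the order at which a subgroup delivers the full benefit of $G$ lies between $|G|^{2/3}$ and $|G|^{3/4}$, and both ends occur (Corollary 4).
4. For central subgroups, an oracle inequality with the same gain for arbitrary weights and arbitrary defects (Proposition 5).

The upper bounds are unconditional. The lower bound is a theorem about polynomial estimators, which is the standard evidence for hardness in problems of this kind. One consequence is that parameter count does not determine the value of an architecture. Two subgroups of nearly equal order can have polynomially different leverage.

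## 2 Setup: assumed and hidden symmetry

**Signals and group action.** Coordinates are indexed by $\Omega=\{1,\dots,d\}$, with $d\ge2$. A group $K$ of permutations of $\Omega$ acts *freely* if only the identity has a fixed point. The layer tied over such a group is
$$\mathcal V_K=\{W\in\mathbb R^{d\times d}: W(ka,kb)=W(a,b)\text{ for all }k\in K,\ a,b\in\Omega\}.$$
It has dimension $d^2/|K|$, and the orthogonal projection $\Pi_K$ onto it averages over $K$. We write $Z(K)$ for the group of all permutations of $\Omega$ that commute with every element of $K$. Throughout, $C$ denotes an absolute constant whose value may change.

**What is hidden.** Fix a freely acting group $G_0$ and a subgroup $H\le G_0$. The true symmetry group is $G=\pi^{-1}G_0\pi$, where $\pi$ is uniform on $Z(H)$. Thus the action of $H$ is known, and its extension to a free action of the whole group is uniformly random. The number of orbits $r=d/|G|$ is the number of *channels*. Circular convolution is the case $G\cong C_d$, $r=1$.

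**Data model.** Let $B_0\in\mathcal V_{G_0}$ take independent $\mathcal N(0,1)$ values on the $G_0$-orbits of pairs, and put $B(a,b)=B_0(\pi a,\pi b)$. We observe $n\ge16d$ independent samples
$$y=W^\star x+\sigma\xi,\qquad x,\xi\sim\mathcal N(0,I_d),\qquad W^\star=W_{\rm eq}+\varepsilon R,\qquad W_{\rm eq}=B/d. \tag{1}$$
Here $\sigma>0$, and the generic defect $R$ has independent $\mathcal N(0,d^{-2})$ entries. Both $W_{\rm eq}$ and $R$ have expected squared Frobenius norm $1$. Put
$$\tau^2=\varepsilon^2+\sigma^2d^2/n .$$
We measure the error $\|\hat W-W_{\rm eq}\|_F^2$, so the zero matrix has expected error $1$. For $\varepsilon=0$ the error is the excess risk $\|\hat W-W^\star\|_F^2$. In general their square roots differ by at most $\varepsilon\|R\|_F$.

**Estimators.** Our algorithms know $H$, $\sigma$ and $\varepsilon$. Let $X$ be the $n\times d$ design matrix. Except with probability $e^{-d/2}$, we have $X^\top X\succeq(n/4)I$ (Davidson and Szarek, 2001). The rows of the least-squares estimator then have independent Gaussian errors of covariance at most $(4\sigma^2/n)I$. Adding suitable independent Gaussian noise produces a matrix
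$$Y=W^\star+\frac{2\sigma}{\sqrt n}\,N=\frac{B+\tau_1N'}{d},\qquad \tau_1^2=\varepsilon^2+\frac{4\sigma^2d^2}{n}\le4\tau^2, \tag{2}$$
where $N$ and $N'$ are standard Gaussian matrices. For $K\le G$, the tied estimator $\Pi_KY$ has expected error $\tau_1^2/|K|$.

An estimator has *degree $D$* if each of its entries is a polynomial of degree at most $D$ in the responses. The coefficients may depend arbitrarily on $X,G_0,H,\sigma,\varepsilon$ and on independent randomness.

**Proposition 1 (Unlimited computation).** Even for trivial $H$, exhaustive search over the conjugates of $G_0$ achieves error $C\tau^2\log d/|G|$ with probability at least $1-C/d$.

This is a standard union bound. It shows that any polynomial price for not assuming a symmetry is computational. Proofs are in Appendices A and B.

## 3 Leverage, climbing, and the budget

Let $s(K)=\max_{g\in G\setminus K}|K\cap g^{-1}Kg|$ for a proper subgroup $K<G$, and let $s(G)=1$. The *leverage* of $H$ is
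$$\lambda=\lambda(H,G)=\min_{H\le K\le G}|K|\sqrt{s(K)}. \tag{3}$$
It does not depend on $\pi$.

To see where (3) comes from, suppose that $K$ has been found. After averaging over $K$, two distinct parameters that $G$ ties together have correlation about $|K|/\tau^2$. An unknown symmetry $g$ matches $|K\cap g^{-1}Kg|$ parameters of one block with parameters of another, in a pattern that can be enumerated from $K$ alone. So some new symmetry becomes visible once $|K|\sqrt{s(K)}\gg\tau^2$. The minimum in (3) picks out the subgroup at which this process is most easily stopped.

**The climbing algorithm.** Let $t\ge1$ be an integer, given to the algorithm, such that every subgroup of $G$ is generated by $t$ elements. The value $t=\lceil\log_2d\rceil$ always works. Put $L=t\log d$, and for a freely acting group $K$ put
$$\rho_K=\frac{|K|}{|K|+\tau_1^2},\qquad U_K=d\sqrt{\rho_K}\,\Pi_KY .$$
A *probe* for $K$ is an injective homomorphism $\varphi:S\to K$, where $S\le K$ is generated by $t$ elements and $\rho_K^2|S|\ge C_0L$. Here $C_0$ is a large absolute constant. Fix $a\in\Omega$ and start from $K=H$.

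1. For $a'\notin Ka$ and $b,b'\in\Omega$, *accept* $(a',b,b')$ if some probe satisfies
$$T:=\frac1{|S|}\sum_{k\in S}U_K(a,kb)\,U_K(a',\varphi(k)b')\ \ge\ \tfrac34\rho_K .$$
2. For each $a'$ whose accepted pairs $(b,b')$ form the graph of a permutation, add that permutation to the generators of $K$. Abort if the resulting group does not act freely.
3. Repeat until $K$ stops growing. Return the final group $\hat K$ and $\hat W=\Pi_{\hat K}Y$.

If $G$ is known to be abelian, take $L=\log d$ and consider only the identity map of $S=K$, subject to the same size condition.

**Theorem 2 (Climbing).** The algorithm runs in time $\mathrm{poly}(n)\,d^{O(t)}$, and in polynomial time for abelian $G$. If $\lambda\ge C\sqrt L\,\tau^2$, then with probability at least $1-C/d$ we have $H\le\hat K\le G$ and
$$\|\hat W-W_{\rm eq}\|_F^2\le C\sqrt L\,\frac{\tau^2}{\lambda}.$$
If in addition $s(K)\ge CL$ for all $H\le K<G$, then on the same event $\hat K=G$ and the error is at most $8\tau^2/|G|$.

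The algorithm compares only two blocks at a time. A learner might hope to do better by combining weak evidence from many blocks, since one hidden permutation governs all of them. The next theorem rules this out for low-degree estimators.

**Theorem 3 (Barrier).** Assume one of the following.

- **(A)** $G$ is any finite group and $r\ge[G:H]$.
- **(B)** $G$ is a product of at most three cyclic groups, $r=1$, and $|H|\ge\sqrt d$.

Then for every $D\ge1$, every estimator of degree $D$ satisfies
$$\mathbb E\|\hat W-W_{\rm eq}\|_F^2\ \ge\ 1-CD^5\,\frac{\lambda}{\tau^2}.$$
If $|H|<\sqrt d$ in (B), the bound holds with $\sqrt{d|H|}$ in place of $\lambda$.

Case (B) covers translations of signals, images and volumes. For $\varepsilon=0$ and polylogarithmic $D$, the two theorems locate the transition, within the range $n\ge16d$ and up to polylogarithmic factors, at
$$n^\star=\sigma^2d^2/\lambda(H,G). \tag{4}$$
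Below it, low-degree estimators are asymptotically no better than zero. Above it, under the last condition of Theorem 2, the whole hidden group is recovered and the error has the same order as if $G$ had been built in.

**Corollary 4 (The budget).** For all $H\le G$,
$$\min\Big\{|G|,\ \frac{|H|^2}{\sqrt{|G|}}\Big\}\ \le\ \lambda\ \le\ \min\{|G|,\ |H|^{3/2}\},$$
with equality on the right if $H$ is normal. Consequently:

1. Full leverage $\lambda=|G|$ requires $|H|\ge|G|^{2/3}$, and every normal subgroup of at least that order has it.
2. Every subgroup with $|H|\ge|G|^{3/4}$ has full leverage, and $3/4$ cannot be lowered.

Moreover, the last condition of Theorem 2 holds whenever $\lambda\ge CL\sqrt{|G|}$.

For central subgroups the gain $|H|^{3/2}$ needs neither generic weights nor a generic defect.

**Proposition 5 (Arbitrary targets).** Let $1\le l\le d/|H|$ be an integer. There is a polynomial-time estimator, depending only on $H$, $\sigma$ and $l$, such that for every fixed $W^\star$, with probability at least $1-C/d$,
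$$\|\hat W-W^\star\|_F^2\le C\inf_{G'}\|W^\star-\Pi_{G'}W^\star\|_F^2+C\,\frac{\sigma^2d^2}{n}\Big(\frac1{l|H|}+\frac{\log d}{|H|^{3/2}}\Big).$$
The infimum is over all freely acting groups $G'$ of order $l|H|$ whose centre contains $H$.

## 4 Examples

### 4.1 Circular convolution

Take $G\cong C_d$ and $H\cong C_h$, the lattice studied by Mohammad et al. (2026), with $\varepsilon=0$ and $\sigma$ fixed. The tied layer alone needs about $d^2/h$ samples. Climbing needs $\max\{d,\ d^2/h^{3/2}\}$ up to a logarithm, and Theorem 3 matches this for $h\ge\sqrt d$. For smaller $h$, Theorem 3 still requires about $d^{3/2}/\sqrt h\ge d^{5/4}$ samples. So $h=d^{2/3}$ is the threshold for reaching the sample size $d$ of a full convolution. In architectural terms, a stride of $d^{1/3}$ is enough.

### 4.2 Equal size, unequal leverage

Let $G$ be the affine group $\{z\mapsto uz+v\}$ of $\mathbb F_p$, for an odd prime $p$. The translations form a normal subgroup of order $p$, with $\lambda=p^{3/2}$. The dilations form a subgroup of order $p-1$ that is its own normalizer and meets its other conjugates trivially, so $\lambda=p-1$. The two tied layers have almost the same number of parameters. With at least $p$ channels, their thresholds (4) differ by a factor of about $\sqrt p$.

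The minimum in (3) can also lie strictly inside the lattice. A group of $h>1$ dilations has $\lambda=\min\{h^{3/2},p-1\}$, because each of its overgroups either consists of dilations or contains all translations. For $(p-1)^{2/3}<h<p-1$, the bottleneck is the full dilation group.

### 4.3 The exponent $3/4$ is sharp

Multiply both the affine group and its dilation subgroup by a cyclic group of order $w$. Then
$$|G|=p(p-1)w,\qquad |H|=(p-1)w,\qquad s(H)=w,$$
so $|G|/\lambda\ge p/\sqrt w$. Take $w=\lfloor p^{2-\eta}\rfloor$ for small $\eta>0$. Then $|G|/\lambda\ge p^{\eta/2}$, while $\log|H|/\log|G|\to(3-\eta)/(4-\eta)$ as $p\to\infty$.

## 5 Related work

**Benefits of a known symmetry.** Elesedy and Zaidi (2021) and Tahmasebi and Jegelka (2023) quantify the gain from a known group. Petrache and Trivedi (2023) and Mohammad et al. (2026) weigh this gain against approximation error. In these results the gain comes from the group that is imposed. The further factor $\lambda/|H|$ found here comes from the group that becomes discoverable.

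**Discovering the symmetry.** Neyshabur (2020) learns convolution-like structure from data, and Yeh et al. (2022) learn parameter-sharing patterns. The closest guarantees search downward from a known group. Soleymani et al. (2026) recover an unknown subgroup in time polynomial in its index and match the known-symmetry sample complexity. Tahmasebi and Weber (2026) treat noiseless dynamics, given a list of candidate groups or a bound on the index. In our setting the known ambient group is the symmetric group, in which $G$ has index at least $(d-1)!$, and the search goes upward from a subgroup. We know of no earlier counterpart of (3) or of the exponents in Corollary 4.

**Low-degree estimation.** Our lower bound starts from the cumulant inequality of Schramm and Wein (2022). The reduction to cumulants of indicators by conditioning on latent variables follows Even, Giraud and Verzelen (2025a). Lemma 7 below is a weak-dependence estimate of the kind introduced by Féray (2018) and made quantitative by Even, Giraud and Verzelen (2025b). We prove the version we need.

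The square root in (3) is the familiar separation rate for matching and clustering noisy vectors (Collier and Dalalyan, 2016; Even, Giraud and Verzelen, 2024). Their lower bounds do not apply here, because the matchings among our $m^2$ blocks are determined by only $m$ hidden labels through a group law. The estimator in Proposition 5 is a form of non-local means (Buades, Coll and Morel, 2005).

## 6 Limitations

The layer is linear, the action is free, and the data are Gaussian. Within this model three gaps remain.

(i) Theorem 3 does not cover every efficient algorithm. Low-degree predictions can fail (Jia and Vijayaraghavan, 2026), and we do not claim that climbing is itself a low-degree polynomial.

(ii) Outside (A) and (B), we do not prove that $\lambda$ is optimal. For a single-channel convolution with $|H|<\sqrt d$, our results place the gain between $|H|^{3/2}$ and $\sqrt{d|H|}$.

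(iii) For non-abelian groups of unbounded rank the algorithm is only quasi-polynomial. We have not optimized the logarithms or the factor $D^5$.

## 7 Conclusion

When part of a symmetry must be learned, the value of the assumed part depends on how the subgroups above it intersect their conjugates. This value ranges from $|H|$ to $|H|^{3/2}$, and formula (3) computes it. An architecture that assumes a normal subgroup of order $|G|^{2/3}$, or any subgroup of order $|G|^{3/4}$, can learn the rest at a logarithmic cost in samples.

## Appendix A. Proofs of the upper bounds and the budget

We condition on $\pi$ and on a design for which (2) is available. We use the following consequence of Laurent and Massart (2000, Lemma 1). If $V\in\mathbb R^q$ is centred Gaussian with covariance at most $\omega I$, then for $x>0$,
$$\mathbb P\Big(\big|\|V\|^2-\mathbb E\|V\|^2\big|\ge2\omega(\sqrt{qx}+x)\Big)\le2e^{-x}. \tag{5}$$

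**Proof of Proposition 1.** Let $\hat W$ be a point nearest to $Y$ in the union of the spaces $\mathcal V_{G'}$, over the at most $d!$ conjugates $G'$ of $G_0$. Then
$$\|\hat W-W_{\rm eq}\|_F^2\le2\langle Y-W_{\rm eq},\hat W-W_{\rm eq}\rangle .$$
So $\|\hat W-W_{\rm eq}\|_F$ is at most twice the norm of the projection of $Y-W_{\rm eq}$ onto some $\mathcal V_G+\mathcal V_{G'}$. These spaces have dimension at most $2d^2/|G|$. By (5) with $x=2d\log d$ and a union bound, the error is at most $C\tau^2(1/|G|+\log d/d)$. Finally, $|G|\le d$. ∎

**Proof of Theorem 2.** *One test.* Fix $H\le K\le G$. The entries of $U_K$ are jointly Gaussian with unit variance. Two entries in different $K$-orbits have correlation $\rho_K$ if they lie in the same $G$-orbit, and correlation $0$ otherwise.

By freeness, distinct entries of one row lie in distinct $G$-orbits. Hence $V=(U_K(a,kb))_{k\in S}$ and $V'=(U_K(a',\varphi(k)b'))_{k\in S}$ are standard Gaussian vectors, and $V\pm V'$ have covariance at most $4I$. We have $4|S|T=\|V+V'\|^2-\|V-V'\|^2$. Applying (5) with $x=\rho_K^2|S|/1024$ gives
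$$\mathbb P\big(|T-\mathbb ET|\ge\rho_K/4\big)\le4e^{-C_0L/1024}. \tag{6}$$

If $a'\notin Ga$, then $\mathbb ET=0$. Otherwise $a'=ga$ for a unique $g\in G\setminus K$, and
$$\mathbb ET=\rho_K|E|/|S|,\qquad E=\{k\in S: gkb=\varphi(k)b'\}.$$
If $k_1,k_2\in E$, freeness gives $\varphi(k_1)^{-1}gk_1=\varphi(k_2)^{-1}gk_2$. Therefore $k_2k_1^{-1}$ lies in the subgroup $S_0=\{k\in S:\varphi(k)=gkg^{-1}\}$, and $E$ lies in one coset of $S_0$. It follows that $\mathbb ET\le\rho_K/2$, unless $S_0=S$ and $b'=gb$, in which case $\mathbb ET=\rho_K$.

The equality $S_0=S$ forces $S\le K\cap g^{-1}Kg$. Conversely, conjugation by $g$ on $K\cap g^{-1}Kg$ is a probe whenever this subgroup meets the size condition. For abelian $G$ it is the identity map of $K$. So if none of the deviations in (6) occurs, a round started at $K$ adds exactly those $g\in G\setminus K$ with
$$\rho_K^2\,|K\cap g^{-1}Kg|\ge C_0L. \tag{7}$$

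*All rounds.* Rule (7) defines a chain $H=K_0<K_1<\cdots$ of at most $d$ groups, which does not depend on $B_0$ or on the noise. Each group in the chain gives rise to at most $d^{2t+3}$ tests, or $d^3$ in the abelian version. For large $C_0$, a union bound shows that no deviation occurs along the chain, except with probability $C/d$. By induction the algorithm then follows the chain. Probes are enumerated by listing generators and their images, and all groups retained have order at most $d$. This gives the running time.

*The last group.* Let $K$ be the last group of the chain. By hypothesis we may assume $\lambda\ge2\sqrt{C_0L}\,\tau_1^2$. Suppose $K<G$, so that $\rho_K^2s(K)<C_0L$. If $|K|\le\tau_1^2$, then $\rho_K\ge|K|/(2\tau_1^2)$, and
$$\rho_K^2s(K)\ge\frac{\lambda^2}{4\tau_1^4}\ge C_0L,$$
a contradiction. Hence $\rho_K>1/2$ and $s(K)<4C_0L$. The last condition of the theorem excludes this, and so forces $K=G$.

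Without that condition we still get $|K|\ge\lambda/\sqrt{s(K)}\ge\lambda/(2\sqrt{C_0L})$, which also holds if $K=G$. Finally, $\|\Pi_KY-W_{\rm eq}\|_F^2$ is $\tau_1^2/d^2$ times a chi-squared variable with $d^2/|K|\ge d$ degrees of freedom. It is at most $2\tau_1^2/|K|\le8\tau^2/|K|$, except with probability $e^{-d/8}$. ∎

**Proof of Corollary 4.** The choices $K=G$ and $K=H$ give the upper bound. If $H$ is normal, then $H\le K\cap g^{-1}Kg$ for all $K\ge H$ and all $g$, which gives equality.

For $K<G$ and $g\notin K$, the double coset $KgK$ has $|K|^2/|K\cap g^{-1}Kg|$ elements. Hence $s(K)\ge|K|^2/|G|$, which gives the lower bound. Sharpness of $3/4$ was shown in Section 4.3. For $H\le K<G$, multiplying the last inequality by $s(K)\ge\lambda^2/|K|^2$ gives $s(K)\ge\lambda/\sqrt{|G|}$, which proves the final claim. ∎

**Proof of Proposition 5.** Write $h=|H|$ and $M=\Pi_HW^\star$. Add to $Y$, and subtract from it, one fresh copy of the noise $2\sigma N/\sqrt n$. Then apply $\Pi_H$. This gives independent observations $Y'$ and $Y''$ of $M$, with noise variance $\eta^2=8\sigma^2/(nh)$ on each $H$-orbit.

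A *block* is a set $Ha\times Hb$. For $e=(a,b)$ and $W\in\mathcal V_H$, the vector $W[e]=(W(a,kb))_{k\in H}$ lists the values of $W$ on the block of $e$. Fix one representative $e$ in every block, and put $e_1=e$. Choose $e_2,\dots,e_l$ in distinct other blocks so as to minimize $\sum_i\|Y'[e_i]-Y'[e]\|^2$. This is done by finding the best entry in each block and sorting. Define $\hat W\in\mathcal V_H$ by $\hat W[e]=l^{-1}\sum_{i\le l}Y''[e_i]$.

Let $\beta=C\eta^2\sqrt h\log d$ and $\Delta(e,e')=\|M[e]-M[e']\|^2$. By (5) and the Gaussian tail bound for the cross term, with probability at least $1-C/d$ all $e,e'$ in distinct blocks satisfy
$$\big|\|Y'[e]-Y'[e']\|^2-2h\eta^2-\Delta(e,e')\big|\le\tfrac12\Delta(e,e')+\beta .$$
Given $Y'$, the noise in $\hat W[e]$ is $\mathcal N(0,\eta^2I_h/l)$. With probability at least $1-C/d$, its squared norm is at most $2h\eta^2/l+\beta$ for every block.

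Now take any admissible $G'$, and let $g_2,\dots,g_l$ represent the nontrivial cosets of $H$. The entries $g_ie$ are a feasible choice of neighbours. By minimality,
$$\sum_i\Delta(e,e_i)\le3\sum_i\Delta(e,g_ie)+4l\beta .$$
Put $M^g(a,b)=M(ga,gb)$. Since $H$ is central, $M^g\in\mathcal V_H$ and $M[ge]=M^g[e]$. Summing over representatives,
$$h\sum_e\Delta(e,ge)=\|M^g-M\|_F^2\le4\|M-\Pi_{G'}W^\star\|_F^2 .$$
There are $d^2/h^2$ blocks. By convexity of the squared norm,
$$\|\hat W-M\|_F^2\le24\|M-\Pi_{G'}W^\star\|_F^2+C\,\frac{d^2}{h}\Big(\frac{h\eta^2}{l}+\beta\Big).$$
Add $\|W^\star-M\|_F^2$ to both sides and apply Pythagoras. ∎

## Appendix B. Proof of Theorem 3

### B.1 Reduction to a Gaussian model

Condition on $X$ and put $\Lambda=\|X\|_{\rm op}^2$. The matrix of responses can be generated as
$$(W^\star+\sigma\Lambda^{-1/2}N)X^\top+\Xi,$$
where $N$ is standard Gaussian and $\Xi$ is independent of everything else, with independent rows $\mathcal N(0,\sigma^2(I-XX^\top/\Lambda))$. Condition also on $\Xi$ and on the estimator's randomness. Each entry of $\hat W$ is then a polynomial of degree at most $D$ in $B+\theta^{-1/2}N'$, where $N'$ is standard Gaussian and $\theta^{-1}=\varepsilon^2+\sigma^2d^2/\Lambda$.

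We have $\theta\le(1+\Lambda/n)/\tau^2$ and $\mathbb E\Lambda\le(\sqrt n+\sqrt d)^2+1\le2n$. Hence $\mathbb E\theta\le3/\tau^2$, and it suffices to prove the following.

**Proposition 6.** Let $H\le K\le G_0$, $h=|K|$ and $m=d/h$. Consider two cases.

- *Case A:* $r\ge[G_0:K]$. Put $\bar s=s(K)$.
- *Case B:* $r=1$ and $G_0$ is a product of at most three cyclic groups. Put $\bar s=\max\{h,m\}$.

In either case, all polynomials $f_{ab}$ of degree at most $D$ in $B+\theta^{-1/2}N'$ satisfy
$$d^{-2}\sum_{a,b}\mathbb E\big(f_{ab}-B(a,b)\big)^2\ge1-CD^5\,\theta h\sqrt{\bar s}.$$

Under (A), apply this to the minimizer in (3). For the remaining claims of Theorem 3, apply Case A to $K=G_0$ and Case B to $K=H$.

If $\pi$ is revealed, the Bayes error per entry is $(1+\theta|G|)^{-1}\ge1-\theta|G|$. Since $|G|\le mh$, this proves the proposition when $K=G_0$ or $m<16D^2$. From now on, $K<G_0$ and $m\ge16D^2$.

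Write $\pi=\pi'\pi''$, with $\pi'$ uniform on $Z(K)$ and $\pi''$ independent and uniform on $Z(H)$. Condition on $\pi''$ and relabel the coordinates by it. We may thus assume that $\pi$ is uniform on $Z(K)$.

### B.2 Sites, cells and cumulants

Call the $m$ orbits of $K$ on $\Omega$ *sites*, and fix a point $o_\alpha$ in each site $\alpha$. The *labels* $z_\alpha=\pi(o_\alpha)$ are uniform subject to lying in distinct $K$-orbits. Consequently,

$$\text{given at most } m/2 \text{ labels, a further label takes each value with probability at most } 2/d. \tag{8}$$

Call the $md$ orbits of $K$ on $\Omega^2$ *cells*. A cell with row site $\alpha$ and column site $\beta$ has a unique representative $(o_\alpha,ko_\beta)$ with $k\in K$.

Let $I(e,e')$ indicate that $\pi$ maps the cells $e$ and $e'$ into the same $G_0$-orbit. For $e=(o_\alpha,ko_\beta)$ and $e'=(o_{\alpha'},k'o_{\beta'})$, this means
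$$z_{\alpha'}=gz_\alpha\quad\text{and}\quad k'z_{\beta'}=gkz_\beta\quad\text{for some }g\in G_0. \tag{9}$$
Call the pair $(e,e')$ *degenerate* if $\alpha=\alpha'$ or $\beta=\beta'$. Freeness then forces $g\in K$, so $I(e,e')=\mathbf 1\{e=e'\}$.

In Case B, identify $\Omega$ with $G_0$, written additively. Then (9) reads
$$z_\beta-z_\alpha-z_{\beta'}+z_{\alpha'}=k'-k. \tag{10}$$
In this case we also call the pair degenerate if $\alpha=\beta$ or $\alpha'=\beta'$. Then (10) holds exactly when both of these equalities hold and $k=k'$. In both cases, $I$ is constant on each degenerate pair, and at most $2md$ degenerate pairs have $I=1$.

The matrix $B$ is constant on cells. Conditioning on the noise orthogonal to $\mathcal V_K$ leaves one observation $\sqrt\vartheta B_e+N_e$ per cell, where $\vartheta=\theta h$ and the $N_e$ are independent standard Gaussians. Schramm and Wein (2022, Theorem 2.2 and Section 2.5) prove that, for any prior on $B$, every polynomial $f$ of degree at most $D$ in these observations satisfies
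$$\mathbb E(f-B_{e_0})^2\ge\mathbb EB_{e_0}^2-\sum_{\ell=0}^{D}\frac{\vartheta^\ell}{\ell!}\sum_{e_1,\dots,e_\ell}\kappa(B_{e_0},\dots,B_{e_\ell})^2. \tag{11}$$
Here $\kappa$ is the joint cumulant,
$$\kappa(V_1,\dots,V_j)=\sum_P(-1)^{|P|-1}(|P|-1)!\prod_{A\in P}\mathbb E\prod_{i\in A}V_i, \tag{12}$$
and $P$ runs over the partitions of $\{1,\dots,j\}$. Note that $\sum_P(|P|-1)!\le j^j$.

Given $\pi$, the variables $B_e$ are centred Gaussian with covariance $I(e,e')$. Hence
$$\log\mathbb E\exp\Big(\sum_iu_iB_{e_i}\Big)=\log\mathbb E\exp\Big(\tfrac12\sum_{i,i'}u_iu_{i'}I(e_i,e_{i'})\Big).$$
Cumulants of odd order therefore vanish. A cumulant of order $2j$ is the sum, over the $(2j-1)!!$ pairings of its arguments, of the joint cumulants of the corresponding $j$ indicators.

Apply Cauchy–Schwarz to this sum, use $((2j-1)!!)^2/(2j-1)!\le j$, and average (11) over $e_0$. The mean error in Proposition 6 is at least
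$$1-\sum_{j=1}^{D}j\,\vartheta^{2j-1}Q_j,\qquad Q_j=\frac1{md}\sum_{e_1,e_1',\dots,e_j,e_j'}\kappa(I_1,\dots,I_j)^2,\qquad I_i=I(e_i,e_i'). \tag{13}$$
A cumulant of order at least two vanishes if one of its arguments is constant. So degenerate pairs contribute at most $2$ to $Q_1$ and nothing to the other $Q_j$.

### B.3 Two estimates

Join $i$ and $i'$ when the pairs $(e_i,e_i')$ and $(e_{i'},e_{i'}')$ share a site. Let $c$ be the number of connected components of the resulting graph.

**Lemma 7 (Weak dependence).** For $j\le D$,
$$|\kappa(I_1,\dots,I_j)|\le j(2j)^j\Big(\frac{16j^4}{m}\Big)^{c-1}\max_P\prod_{A\in P}\mathbb E\prod_{i\in A}I_i .$$

*Proof.* Each $I_i$ is a sum of indicators $J_i$, one for each assignment $\zeta_i$ of labels to its sites that satisfies (9) and uses distinct $K$-orbits for distinct sites. Expand $\kappa$ multilinearly and fix $\zeta=(\zeta_1,\dots,\zeta_j)$. Link $i$ and $i'$ if they share a site, or if $\zeta_i$ and $\zeta_{i'}$ use a common $K$-orbit. Call the connected pieces *classes*, and let $c(\zeta)\le c$ be their number.

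*Step 1: a fixed assignment.* Let $v(A)$ be the number of sites used by the pairs in $A$. Then
$$\mathbb E\prod_{i\in A}J_i=M_0(A)\,F_{1/m}(v(A)),\qquad F_x(v)=\prod_{b=0}^{v-1}(1-bx)^{-1}.$$
Here $M_0(A)=d^{-v(A)}$ if the assignments in $A$ can hold together, and $M_0(A)=0$ otherwise. Across classes, $M_0$ is multiplicative and $v$ is additive.

Let $\kappa(x)$ be (12) evaluated with the formal moments $M_0(A)F_x(v(A))$. We claim that $\kappa(x)$ vanishes at $0$ to order at least $c(\zeta)-1$.

The coefficient of $x^\ell$ in $\log F_x(v)$ is a polynomial in $v$ of degree $\ell+1$ with no constant term. Expanding $v(A)$ over classes gives
$$\log F_x(v(A))=\sum_{\ell\ge1}\sum_{\mathcal T}x^\ell\,\psi_{\ell,\mathcal T}(A).$$
Here $\mathcal T$ ranges over nonempty sets of at most $\ell+1$ classes. The term $\psi_{\ell,\mathcal T}(A)$ depends only on the part of $A$ in those classes, and it vanishes if $A$ misses one of them.

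Discard the terms with $\ell\ge c(\zeta)$, which do not affect the claim. In each remaining term, replace $x^\ell$ by a separate variable $x_{\ell,\mathcal T}$. Suppose the sets $\mathcal T$ of the nonzero variables do not connect all the classes. Then the formal moments factor across a nontrivial split of $\{1,\dots,j\}$, and (12) is zero, by the same algebraic identity as for independent variables. So in every monomial of the Taylor series, the sets $\mathcal T$ connect all the classes. The degree of that monomial in $x$ is $\sum\ell\ge\sum(|\mathcal T|-1)\ge c(\zeta)-1$, which proves the claim.

For complex $|x|\le1/(16j^2)$ and $v\le4j$, the function $F_x(v)$ is analytic in $x$ and $|F_x(v)|\le(1-v^2|x|/2)^{-1}\le2$. Since $m\ge16j^2$, the Schwarz lemma gives
$$|\kappa(J_1,\dots,J_j)|\le2^j\Big(\frac{16j^2}{m}\Big)^{c(\zeta)-1}\sum_P(|P|-1)!\prod_{A\in P}M_0(A). \tag{14}$$

*Step 2: summing over assignments.* Fix $P$, and let $P'$ be its common refinement with the $c$ components. Different components use disjoint sites, so
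$$\prod_{A\in P}M_0(A)\le\prod_{A\in P'}M_0(A)\le\prod_{A\in P'}\mathbb E\prod_{i\in A}J_i .$$
Take independent copies $\pi_A$ of $\pi$ for $A\in P'$, and read $\zeta_i$ from the copy with $i\in A$. Then
$$\sum_\zeta\Big(\frac{16j^2}{m}\Big)^{c(\zeta)-1}\prod_{A\in P}M_0(A)\le\mathbb E\bigg[\Big(\frac{16j^2}{m}\Big)^{c(\zeta)-1}\prod_{A\in P'}\prod_{i\in A}I_i(\pi_A)\bigg]. \tag{15}$$

For each component, draw an independent uniform $\gamma\in Z(G_0)$, and replace every $\pi_A$ in that component by $\gamma\pi_A$. This preserves the joint law of the copies, because $Z(G_0)\le Z(K)$. It also preserves each $I_i$, because $\gamma$ permutes the $G_0$-orbits of pairs. Now condition on the original copies.

Since $G_0$ acts freely, $Z(G_0)$ is transitive on $\Omega$. Hence $\gamma$ sends any given $K$-orbit to a uniform one. Each component uses at most $4j$ such orbits.

If $c(\zeta)=c-f$, there is a forest of $f$ edges on the components in which adjacent components use a common $K$-orbit. There are at most $j^{2f}$ forests with $f$ edges. Removing leaves one at a time shows that each occurs with probability at most $(16j^2/m)^f$. Summing over $0\le f<c$ bounds (15) by
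$$j\Big(\frac{16j^4}{m}\Big)^{c-1}\prod_{A\in P'}\mathbb E\prod_{i\in A}I_i .$$
Together with (14), this proves the lemma. ∎

For the second estimate, fix the sites $\alpha,\beta,\alpha',\beta'$ of a nondegenerate pair, leaving $h^2$ choices of $(k,k')$. Declare some sites *old*, with at most $4D$ sites in total among the old sites and those of the pair. Let $\nu$ be the number of distinct sites of the pair that are *new*, meaning not old.

Let $p$ be the largest conditional probability of (9) given the old labels. Let $\mu$ be the largest conditional expectation, given the old labels, of the number of choices $(k,k')$ that satisfy (9).

**Lemma 8 (One pair).** We have $m^\nu p\mu\le C\bar s$ if the pair has an old site, and $m^\nu p\mu\le Cm\bar s$ otherwise.

*Proof.* Clearly $\mu\le h^2p$. Also, for fixed labels at most $s(K)$ choices satisfy (9). Indeed, the first equation determines $g$, and $g\notin K$ because $\alpha\ne\alpha'$. The second determines $k'$ from $k$, and any two solutions $k_1,k_2$ satisfy $gk_1k_2^{-1}g^{-1}\in K$. Since $s(K)\le\bar s$, this settles $\nu=0$. For $\nu\ge1$ we use (8), which applies because $4D\le m/2$.

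*Case B.* By nondegeneracy, every site has coefficient $\pm1$ or $\pm2$ in (10). An equation $2z=w$ has at most $8$ solutions in $G_0$. Exposing a new label last gives $p\le16/d$, so $m^\nu p\mu\le256\,m^{\nu-2}$. This suffices, because $\bar s\ge m$ and a pair with an old site has $\nu\le3$.

*Case A.* Here $m=r[G_0:K]\le r^2$. We use three bounds.

(a) One of $\{\alpha,\alpha'\}$ and $\{\beta,\beta'\}$ contains a new site, and its two labels must lie in one $G_0$-orbit. This has probability at most $2/r$. Hence $p\le2/r$, $\mu\le2s(K)/r$ and $m^\nu p\mu\le4\bar s\,m^{\nu-1}$. This settles $\nu=1$, and $\nu=2$ with no old site.

(b) In all remaining cases, some new site occupies exactly one of the four positions. The other labels determine its label through (9). Hence $p\le2/d$ and $m^\nu p\mu\le4m^{\nu-2}$. This settles $\nu=2$ with an old site, and $\nu=3$ with no old site.

(c) In the cases still left, the four sites are distinct, and each of $\{\alpha,\alpha'\}$ and $\{\beta,\beta'\}$ contains a new one. Apply (a) to the row sites and then (b) to the column sites. This gives $p\le4/(rd)$, so
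$$m^\nu p\mu\le16m^{\nu-2}/r^2\le16m^{\nu-3}.$$
This settles $\nu=3$ with an old site, and $\nu=4$. ∎

### B.4 Completing the proof

Consider the terms of $Q_j$ with no degenerate pair. Sort them by the pattern of equalities among their $4j$ sites. There are at most $(4j)^{4j}$ patterns.

Fix a pattern with $c$ components. Order the pairs so that each one, except the first in its component, shares a site with an earlier pair. For the $i$-th pair, declare the sites of the earlier pairs old, and let $\nu_i,p_i,\mu_i$ be as in Lemma 8. The pattern is realized by at most $\prod_im^{\nu_i}$ choices of sites.

Fix one such choice and a partition $P$. Exposing the labels in order gives
$$\prod_{A\in P}\mathbb E\prod_{i\in A}I_i\le\prod_ip_i,\qquad \sum_{(k_i,k_i')_{i\le j}}\ \prod_{A\in P}\mathbb E\prod_{i\in A}I_i\le\prod_i\mu_i .$$
Bound one factor of $\kappa^2$ by Lemma 7 and the first inequality. Bound the sum of the other factor by (12) and the second inequality. This yields
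$$\sum_{(k_i,k_i')_{i\le j}}\kappa(I_1,\dots,I_j)^2\le j\,2^jj^{2j}\Big(\frac{16j^4}{m}\Big)^{c-1}\prod_ip_i\mu_i .$$
Exactly $c$ pairs have no old site, so Lemma 8 gives $\prod_im^{\nu_i}p_i\mu_i\le(C\bar s)^jm^c$. The powers of $m$ combine to a single factor $m$, whatever the value of $c$. Summing over sites and patterns and dividing by $md$, we obtain
$$Q_j\le2\cdot\mathbf 1\{j=1\}+\frac{(C_1j^{10}\bar s)^j}{d}$$
for an absolute constant $C_1$.

Since $\bar s\le d$ and $j\le D$, the sum in (13) is at most
$$2\vartheta+C_1\vartheta\sum_{j\ge1}j^{11}\big(C_1D^{10}\vartheta^2\bar s\big)^{j-1}.$$
If $C_1D^{10}\vartheta^2\bar s\le1/2$, this is at most $C\vartheta\le CD^5\theta h\sqrt{\bar s}$. Otherwise $D^5\theta h\sqrt{\bar s}\ge(2C_1)^{-1/2}$, and the bound in Proposition 6 is trivial for large $C$. This proves Proposition 6, and with it Theorem 3. ∎
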